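# Limits of Row-by-Row Estimation of a Sparse Cholesky Factor under the Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Cholesky decomposition turns covariance estimation into a sequence of regressions, and many methods fit the $j$-th regression from the first $j$ variables alone. We show that in high dimensions this practice is suboptimal under the entropy loss, whatever regression method is used. The setting is $n$ normal observations on $m$ ordered variables, with at most $d\ge2$ nonzero coefficients per regression and no condition on the eigenvalues. If $Cd\log m\le n\le m/(C\log^2m)$, every row-by-row estimator has worst-case entropy loss of order at least $\min\{m,\ m^2d/(n^2\log^2m)\}$. This holds even when an oracle selects a tuning parameter from $m$ values. In contrast, one global convex correction gives a loss of order $md\log m/n$. For $n\ge C\sqrt m\,d\log m$, we also construct a row-by-row estimator that meets the lower bound up to a factor $\log^3m$. For fixed $d$, row-by-row estimation therefore needs about $\sqrt m$ observations, up to logarithmic factors, to make the loss per variable small, although order $\log m$ observations suffice. All bounds hold with high probability.

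*Key words:* Covariance matrix estimation, Entropy loss, Equi-angular method, Error accumulation, Minimax lower bound, Modified Cholesky decomposition

## 1. Introduction

A large covariance matrix can be estimated from a small sample only by exploiting some structure, and the estimate must remain positive definite while doing so. Pourahmadi [15] addressed both needs with the modified Cholesky decomposition. Each variable is regressed on its predecessors, and any choice of coefficients and positive residual variances gives a valid covariance matrix. Regression methods can thus be used as covariance estimators. Examples include the banding of Bickel and Levina [4], the penalized likelihoods of Huang et al. [8] and Khare et al. [11], the nested lasso of Levina et al. [14], and the equi-angular and equi-sparse methods of Chang and Tsay [5]. Once a tuning parameter is fixed, each of them computes row $j$ of the Cholesky factor from the first $j$ variables. We call such estimators *sequential*.

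Is anything lost by working in this way? Two known results suggest not. Without sparsity and with $n\ge m$, the estimator of James and Stein [9] is sequential and minimax under the entropy loss. With sparsity, Verzelen [21] obtained optimal rates under the Kullback-Leibler loss by selecting each row separately. Other analyses, such as [4] and Lam and Fan [12], assume bounded eigenvalues and use matrix norms. These results do not cover the entropy loss under sparsity alone.

Levina et al. [14] did not expect the two losses to differ much. Chang and Tsay [5], who varied the innovation variances in their simulations, found that they can. In one of their models, banding lowers the Kullback-Leibler loss of the sample covariance matrix from 312 to 31 but raises the entropy loss from 50 to 76. They observed that tuning by validation favors the Kullback-Leibler loss.

In this paper we show that, when $n$ is well below $m$, the reduction to regressions is itself an obstacle. We consider normal data with at most $d\ge 2$ nonzero coefficients in each regression and no restriction on the eigenvalues. The main results, which hold with high probability, are the following.

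1. For $Cd\log m\le n\le m/(C\log^2m)$, every sequential estimator has entropy loss at least $c\min\{m,\ m^2d/(n^2\log^2m)\}$ at some matrix in the class (Theorem 3.1). This remains true if each row may look ahead by $m/(4\log m)$ variables and an oracle picks the best of $m$ estimators.
2. For $n\ge Cd\log m$, best-subset regression followed by one convex correction has both losses at most $Cmd\log m/n$ (Theorem 4.1).
3. For $n\ge C\sqrt m\,d\log m$, a new sequential estimator has entropy loss at most $C(1+m/n)\,md\log m/n$ (Theorem 5.1).

For example, let $d$ be fixed and $n=m^\alpha$ with $1/2<\alpha<1$. The corrected estimator has loss at most $m^{1-\alpha+o(1)}$. The best worst-case loss of a sequential estimator is the square of this, $m^{2-2\alpha+o(1)}$.

The reason is that the entropy loss evaluates the regression errors under the fitted distribution, so early errors change the cost of later ones. Such compounding is familiar in imitation learning. See Ross and Bagnell [16], Simchowitz et al. [17] for exponential lower bounds on restricted classes of policies, and Swamy et al. [19] for moment matching as a remedy. Our lower bound allows each row to be any function of the data available to it. Its construction uses nearly deterministic Gaussian variables to carry out linear computations, a device also used by Kelner et al. [10] in lower bounds for the preconditioned lasso.

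Section 2 sets up the problem and Section 3 proves the lower bound. Section 4 gives the global correction, including a version for the equi-angular method. Section 5 constructs the nearly optimal sequential estimator, and Section 6 discusses the scope of the results.

## 2. The Estimation Problem

### 2.1. The Modified Cholesky Decomposition

Let $y=(y_1,\ldots,y_m)'\sim N(0,\Sigma)$, where $m\ge3$ and $\Sigma$ is positive definite. Write
$$y_j=\sum_{k<j}\phi_{jk}y_k+\sigma_j\varepsilon_j,\tag{1}$$
where the $\varepsilon_j$ are independent standard normal innovations. Let $T$ be unit lower triangular with $T_{jk}=-\phi_{jk}$, and let $D=\mathrm{diag}(\sigma_j^2)$. Then $T\Sigma T'=D$. With $F=T^{-1}D^{1/2}$, we have $y=F\varepsilon$ and $\Sigma=FF'$.

Denote by $\mathcal C(m,d)$ the set of $\Sigma$ for which each $\phi_j=(\phi_{j1},\ldots,\phi_{j,j-1})'$ is $d$-sparse, that is, has at most $d$ nonzero entries. The ordering and $d$ are known.

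We observe $n$ independent copies of $y$. The observations on variable $j$ form $\mathbf y_j\in\mathbb R^n$. Put $\mathbf Y=[\mathbf y_1,\ldots,\mathbf y_m]$, $\mathbf Y_{<j}=[\mathbf y_1,\ldots,\mathbf y_{j-1}]$ and $S=\mathbf Y'\mathbf Y/n$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|v\|_\Sigma^2=v'\Sigma v$. Vectors are padded with zeros when necessary, and $e_j$ is the $j$-th unit vector. The letters $c,C$ denote positive absolute constants, sufficiently small and large respectively, whose values may change between occurrences.

### 2.2. Loss Functions and Sequential Estimators

The entropy loss and the Kullback-Leibler loss are
$$\Delta_1(\Sigma,\widehat\Sigma)=\mathrm{tr}(\Sigma^{-1}\widehat\Sigma)-\log|\Sigma^{-1}\widehat\Sigma|-m,\qquad \Delta_2(\Sigma,\widehat\Sigma)=\Delta_1(\widehat\Sigma,\Sigma).$$
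Let $\widehat T,\widehat D,\widehat F$ be the factors of a positive-definite estimate $\widehat\Sigma$. The matrix $M=F^{-1}\widehat F$ is lower triangular. With $f(x)=x-1-\log x\ge0$,
$$\Delta_1(\Sigma,\widehat\Sigma)=\sum_jf(M_{jj}^2)+\sum_{k<j}M_{jk}^2.\tag{2}$$
Since $y=F\varepsilon$ and $\widehat F=FM$, every linear identity between variables and innovations also holds between the rows of $\widehat F$ and the rows of $M$. In particular,
$$\widehat F_j=\sum_{k<j}\phi_{jk}\widehat F_k+\sigma_jM_j.\tag{3}$$

An estimator is *sequential with look-ahead $b$* if row $j$ of $\widehat T$ and $\widehat D$ depends only on the $\mathbf y_k$ with $k\le j+b$, and possibly on independent randomness. Equivalently, the rows $\widehat F_j$ have this property. *Sequential* alone means $b=0$. The rows need not be sparse or efficiently computable.

### 2.3. An Example

The following example shows how errors compound. Let $h_0\sim N(0,1)$. For $\ell=1,\ldots,L$, introduce $4n$ variables $x_{\ell i}$ and then $h_\ell$ by
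$$x_{\ell i}=n^{-1/2}h_{\ell-1}+\varepsilon_{\ell i},\qquad h_\ell=(4n)^{-1/2}\sum_ix_{\ell i}-2h_{\ell-1}+\varepsilon_\ell .$$
The contributions of $h_{\ell-1}$ to $h_\ell$ cancel, so $\mathrm{var}(h_\ell)=2$. Now replace the weak coefficients $n^{-1/2}$ by zero and change nothing else. The cancellation is lost, and the fitted variance of $h_\ell$ is at least $4^\ell$. Hence $\Delta_2\le8L$ but $\Delta_1\ge4^L$.

This example does not defeat an estimator that fits the weak coefficients without bias. To cover all sequential estimators, we hide the positions of the weak coefficients, so that removing the bias is expensive. Their positions are revealed later in the ordering, after the affected rows have been fixed.

## 3. A Lower Bound for Sequential Estimators

**Theorem 3.1.** *Suppose that $d\ge2$ and $Cd\log m\le n\le m/(C\log^2m)$. Let $\widehat\Sigma^{(1)},\ldots,\widehat\Sigma^{(m)}$ be sequential estimators with look-ahead $b=\lfloor m/(4\log m)\rfloor$. There is a $\Sigma\in\mathcal C(m,d)$, with all $|\phi_{jk}|\le1$ and all $\sigma_j\in\{1,1/m\}$, such that with probability at least $1-1/m$,*
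$$\min_i\Delta_1(\Sigma,\widehat\Sigma^{(i)})\ \ge\ c\min\Big\{m,\ \frac{m^2d}{n^2\log^2m}\Big\}.$$

The proof occupies this section. Besides Hoeffding's inequality, it uses three standard bounds.

* **(G)** For $s\le n$, the singular values of an $n\times s$ standard normal matrix are within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek [7]).
* **(M)** Let $a_j\in\mathbb R^p$ be independent, with $\|a_j\|^2\le r$ and $\sum Ea_ja_j'\preceq\nu I$. Then $\sum a_ja_j'\preceq2\nu I$, except with probability $pe^{-\nu/(8r)}$. If $\sum Ea_ja_j'=\nu I$, then $\sum a_ja_j'\succeq\nu I/2$ with the same bound on the failure probability (Tropp [20]).
* **(R)** Let $X$ be the Euclidean norm of a linear contraction applied to a vector of independent uniform signs. Then $X$ exceeds its median by more than $t$ with probability at most $2e^{-t^2/8}$ (Ledoux and Talagrand [13], Theorem 4.7).

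### 3.1. The Construction

Let $C_0$ be a large absolute constant, and set
$$r=d-1,\qquad q=\Big\lfloor\min\Big\{\frac nr,\frac{m}{C_0n\log^2m}\Big\}\Big\rfloor,\qquad p=rq,\qquad\beta=\frac1{6\sqrt n},\qquad\tau=\frac1m .$$
There are stages $\ell=0,\ldots,L$, where $L=\lceil\log_2m\rceil$. Put
$$K_\ell=\Big\lfloor\frac m{40}\Big(2^{-\ell}+\frac1L\Big)\Big\rfloor,\qquad\mu_\ell=K_\ell/q.$$
If $C$ is large enough relative to $C_0$, the assumptions give
$$q\ge1600,\qquad p\le n,\qquad K_\ell\ge2^{-\ell}m/40,\qquad\mu_\ell\ge C_0n\log m/160.\tag{4}$$
We omit the subscript $\ell$ when discussing one stage.

Each stage has its own independent $K\times p$ random matrix $A$, called its *pattern*. A row of $A$ consists of $r$ blocks of length $q$. All $Kr$ blocks are independent and uniform on $\{\pm e_1,\ldots,\pm e_q\}$.

A stage receives a vector $h$ of $p$ variables, called *hubs*, from the preceding stage. For stage 0 we take $h=0$. It then introduces the following variables in the order listed, each with a new innovation.

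1. The $K$ *leaves* $x=\beta Ah+\varepsilon$.
2. A set of $b$ independent standard normal *spacers*.
3. The $K$ variables $x^\circ=x-\beta Ah+\tau\varepsilon^\circ$.
4. For each $i\le p$, a chain of $\lceil2\mu/r\rceil$ variables that accumulates the sum $\mu^{-1/2}\sum_jA_{ji}x_j^\circ$. Each chain variable equals its predecessor in the chain (zero for the first), plus the next $r$ nonzero terms of the sum or as many as remain, plus $\tau$ times its innovation. Any terms left at the end are dropped. The last variable is the outgoing hub $h_i^+$.

A stage uses at most $5K+b$ variables, and $\sum_\ell(5K_\ell+b)\le m$. We append independent standard normal variables to reach $m$. Every regression has at most $r+1=d$ nonzero coefficients, all bounded by one. We have thus defined a prior on the matrices allowed in Theorem 3.1. Probabilities below include this prior.

Call an event *negligible* if its probability is at most an absolute constant times $m^{-4}$. Since $EA'A=\mu I$, (M) and (4) show that, outside a negligible event,
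$$\tfrac12\mu I\preceq A'A\preceq2\mu I.\tag{5}$$
Under (5), each column of $A$ has at most $2\mu$ nonzero entries, so no terms are dropped. Consequently
$$h^+=\mu^{-1/2}A'\varepsilon+\tau V\varepsilon^*,\qquad VV'=\mu^{-1}A'A+\lceil2\mu/r\rceil I\preceq mI,\tag{6}$$
where $\varepsilon^*$ collects the innovations in steps 3 and 4. In particular, given the patterns, $\mathrm{cov}(h^+)\preceq3I$.

Fix one of the estimators. **For the rest of this section, rows of $\widehat F$ and $M$ are restricted to their first $K_0$ columns.** Let $U$, $W$ and $U^+$ consist of the rows of $\widehat F$ at the incoming hubs, the leaves and the outgoing hubs, with $U=0$ at stage 0. Let $R$ consist of the rows of $M$ at the leaves.

By (2), the restricted rows of $M$ after the first $K_0$ have total squared norm at most $\Delta_1$. If $\Delta_1\le m$ and (5) holds, then (3) and (6) give
$$W=\beta AU+R,\qquad\|U^+-\mu^{-1/2}A'R\|\le\tau\sqrt{m\Delta_1}\le1.\tag{7}$$
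Also, $\|R\|^2\le\Delta_1$ at every stage $\ell\ge1$.

The spacers ensure that $U$ and $W$ are computed without seeing the variables in steps 3 and 4 of the current stage, or any later variables.

### 3.2. Two Lemmas

The first lemma shows that an accurate estimator must pass a signal of substantial size to the first hubs.

**Lemma 3.1.** *At stage 0, outside a negligible event, $\Delta_1\le K_0/32$ implies $\|U^+\|\ge\sqrt p/4$.*

*Proof.* Here $W=R$ is the leading $K_0\times K_0$ block of $M$, and it is independent of $A$. By (2), its singular values $s_i$ satisfy $\sum f(s_i^2)\le\Delta_1$. Let $P$ be the projection onto the left singular vectors with $s_i<1/2$. Since $f(1/4)>1/2$, the assumption on $\Delta_1$ implies $\mathrm{rank}\,P\le K_0/16$.

Condition on any $P$ of such rank and on the positions of the nonzero entries of $A$. Their signs are independent and uniform, and $E\|PA\|^2=r\,\mathrm{rank}\,P$. The median of $\|PA\|$ is therefore at most $\sqrt{rK_0/8}$. By (R), $\|PA\|^2\le rK_0/2$ outside a negligible event.

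Using $WW'\succeq(I-P)/4$ and $\|A\|^2=rK_0$, we obtain
$$\mu^{-1}\|A'R\|^2\ge\frac{rK_0}{8\mu}=\frac p8.$$
Now (7) gives $\|U^+\|\ge\sqrt{p/8}-1\ge\sqrt p/4$. □

The second lemma shows that the fitted leaves cannot be well aligned with the hidden pattern.

**Lemma 3.2.** *At each stage $\ell\ge1$, outside a negligible event,*
$$\langle AU,W\rangle\le7\sqrt{\mu/q}\;\|U\|\,\|W\|.\tag{8}$$

*Proof.* Let $\mathbf H$ be the $n\times p$ matrix of observations on the incoming hubs. When the preceding pattern satisfies (5), these hubs have covariance at most $3I$. By (G) with $t=\sqrt n$, we have $\beta\|\mathbf H\|_{\rm op}\le1$ outside a negligible event. This inequality depends only on earlier stages, and we work on the event where it holds.

The observations on the leaves are $\beta\mathbf HA'$ plus standard normal noise. Without changing the joint distribution of patterns and data, we may generate them as
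$$\beta\mathbf HZ'+(I-\beta^2\mathbf H\mathbf H')^{1/2}\Xi,\qquad Z=A+\Gamma,$$
where $\Gamma$ and $\Xi$ are new independent standard normal matrices.

Condition on the earlier stages, $Z$, $\Xi$, the spacers and the estimator's own randomness. Then $U$ and $W$ are fixed. The blocks of $A$ remain independent, and the conditional mean of $A$ is $\bar A=E(A\mid Z)$.

If $a$ is one block and $z$ is the corresponding block of $Z$, then
$$E(a_i\mid z)=\frac{\sinh z_i}{\sum_{l=1}^q\cosh z_l}.$$
The denominator is at least $q$, and $E\sinh^2z_i\le e^2\cosh(2)/2<14$. By sign symmetry and independence of the blocks, the entries in a row of $\bar A$ are centered and uncorrelated. The rows of $\bar A$ are thus independent, have squared norm at most $r$, and have second moment matrices at most $14q^{-2}I$. Applying (M) with $\nu=14\mu/q$ gives
$$\|\bar A\|_{\rm op}\le6\sqrt{\mu/q}.$$
The exceptional event is negligible because $\nu/r=14\mu/p$ is a large multiple of $\log m$.

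It remains to bound $\langle(A-\bar A)U,W\rangle$. Split $U$ into blocks $U_1,\ldots,U_r$ of $q$ rows. Block $g$ of row $j$ of $A$ contributes at most $\|U_g\|\|W_j\|$ in absolute value to $\langle AU,W\rangle$. The squares of these bounds sum to $\|U\|^2\|W\|^2$. Hoeffding's inequality, applied conditionally, gives
$$\langle(A-\bar A)U,W\rangle\le\sqrt{\mu/q}\;\|U\|\,\|W\|,$$
except with the negligible probability $e^{-\mu/(2q)}$. Adding the two bounds proves (8). □

### 3.3. Proof of Theorem 3.1

A union bound shows that, with probability at least $1-1/m$, (5) and the conclusions of both lemmas hold for all stages and all $m$ estimators. Work on this event. Suppose that one estimator has
$$\Delta_1\le c_0\,mp/n,\tag{9}$$
where $c_0$ is a small absolute constant. Since $p\le n$, this implies $\Delta_1\le K_0/32\le m$.

Consider a stage $\ell\ge1$ with $U\ne0$. By (5), (7) and (8),
$$\begin{aligned}\|A'R\|\,\|U\|&\ge-\langle R,AU\rangle=\beta\|AU\|^2-\langle W,AU\rangle\\&\ge\tfrac12\beta\mu\|U\|^2-7\sqrt{\mu/q}\,\|U\|\big(\|R\|+\beta\sqrt{2\mu}\,\|U\|\big).\end{aligned}$$
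Since $7\sqrt{2/q}\le1/4$, another use of (7) yields
$$\|U^+\|\ge\tfrac14\beta\sqrt\mu\,\|U\|-7q^{-1/2}\|R\|-1.$$
By (4), $\beta\sqrt\mu\ge24$ when $C_0$ is large. Hence
$$\|U\|\ge1\ \text{ and }\ \|R\|\le\frac{\beta\sqrt K\,\|U\|}{56}\quad\Longrightarrow\quad\|U^+\|\ge3\|U\|-1\ge2\|U\|.\tag{10}$$

We claim that $\|U^+\|\ge2^\ell\sqrt p/4$ at every stage $\ell$. For $\ell=0$ this is Lemma 3.1. If it holds at stage $\ell-1$, then at stage $\ell$ we have $\|U\|\ge1$ and
$$\frac{\beta^2K_\ell\|U\|^2}{56^2}\ge\frac1{56^2\cdot36n}\cdot\frac{2^{-\ell}m}{40}\cdot\frac{4^{\ell-1}p}{16}\ge c_0\frac{mp}n\ge\|R\|^2.$$
Thus (10) proves the claim by induction.

At stage $L$, the claim gives $\|U^+\|\ge10m$. But (5) and (7) give $\|U^+\|\le\sqrt2\|R\|+1\le\sqrt{2m}+1$. This contradiction shows that (9) fails for every estimator.

Finally, $p\ge c\min\{n,\ md/(n\log^2m)\}$, which gives the stated bound. Its probability is at least $1-1/m$ on average over the prior, and hence for at least one $\Sigma$ in its support. □

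## 4. Estimators with a Global Correction

### 4.1. A Sequential Pilot Estimator

Let $\delta_s=C_1\sqrt{s\log m/n}$, where $C_1$ is a large absolute constant. If $\delta_s\le1/2$, then (G) and a union bound show that, with probability at least $1-m^{-3}$,
$$(1-\delta_s)\Sigma_{JJ}\preceq S_{JJ}\preceq(1+\delta_s)\Sigma_{JJ}\quad\text{for all }|J|\le s.\tag{11}$$
Write $\delta=\delta_{2d+1}$. We assume $n\ge Cd\log m$, so that $\delta\le1/10$.

Let $\widetilde\phi_j$ minimize $\|\mathbf y_j-\mathbf Y_{<j}\phi\|^2/n$ over $d$-sparse $\phi$, and let $\widetilde\sigma_j^2$ be the minimum. These define the best-subset estimator $\widetilde\Sigma$.

**Lemma 4.1.** *If $\Sigma\in\mathcal C(m,d)$ and* (11) *holds with $s=2d+1$, then for every $j$,*
$$\max\{\|\widetilde\phi_j-\phi_j\|_\Sigma,\|\widetilde\phi_j-\phi_j\|_S\}\le3\delta\sigma_j,\qquad1-2\delta\le\widetilde\sigma_j^2/\sigma_j^2\le1+\delta.$$

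*Proof.* Put $u=e_j-\phi_j$ and $v=\widetilde\phi_j-\phi_j$. Their joint support has size at most $2d+1$. Also $\|u\|_\Sigma=\sigma_j$ and $v'\Sigma u=0$. From $\|u-v\|_S\le\|u\|_S$ we get
$$(1-\delta)\|v\|_\Sigma^2\le\|v\|_S^2\le2v'(S-\Sigma)u\le2\delta\sigma_j\|v\|_\Sigma .$$
This proves the first assertion. It also gives $\|u\|_S^2-6\delta^2\sigma_j^2\le\widetilde\sigma_j^2\le\|u\|_S^2$, which proves the second. □

In particular,
$$\Delta_2(\Sigma,\widetilde\Sigma)=\sum_j\Big\{f(\sigma_j^2/\widetilde\sigma_j^2)+\|\widetilde\phi_j-\phi_j\|_\Sigma^2/\widetilde\sigma_j^2\Big\}\le Cm\delta^2 .$$
Thus the obstruction in Theorem 3.1 does not arise under the Kullback-Leibler loss.

### 4.2. The Proposed Correction

Given a pilot $\widetilde\Sigma$ and a closed convex set $\mathcal K$ of symmetric matrices, define
$$\widehat\Sigma=\arg\min\{\Delta_1(\widetilde\Sigma,X):X\in\mathcal K,\ X\succ0\}.\tag{12}$$
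The minimizer exists whenever the problem is feasible. Otherwise, put $\widehat\Sigma=\widetilde\Sigma$. This is an information projection in the sense of Csiszár [6], and it resembles the dual problem of Banerjee et al. [2].

Let $t_j=(e_j-\phi_j)/\sigma_j$, so that $\Sigma^{-1}=\sum t_jt_j'$ and $\|t_j\|_\Sigma=1$. Define $\widetilde t_j$ from the pilot in the same way.

**Lemma 4.2.** *If $\Sigma\in\mathcal K$, then*
$$\Delta_1(\Sigma,\widehat\Sigma)+\Delta_2(\Sigma,\widehat\Sigma)\le\sum_j(t_j-\widetilde t_j)'(\widehat\Sigma-\Sigma)(t_j+\widetilde t_j).\tag{13}$$

*Proof.* The left side equals $\langle\Sigma^{-1}-\widehat\Sigma^{-1},\widehat\Sigma-\Sigma\rangle$. The right side equals $\langle\Sigma^{-1}-\widetilde\Sigma^{-1},\widehat\Sigma-\Sigma\rangle$. Their difference is $\langle\widetilde\Sigma^{-1}-\widehat\Sigma^{-1},\widehat\Sigma-\Sigma\rangle$, which is nonpositive by the optimality condition for (12). □

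**Theorem 4.1.** *Suppose that $n\ge Cd\log m$. Apply* (12) *to the best-subset pilot with*
$$\mathcal K=\{X:(1-\delta)X_{JJ}\preceq S_{JJ}\preceq(1+\delta)X_{JJ}\text{ for all }|J|\le2d+1\}.$$
*For every $\Sigma\in\mathcal C(m,d)$, with probability at least $1-1/m$,*
$$\Delta_1(\Sigma,\widehat\Sigma)+\Delta_2(\Sigma,\widehat\Sigma)\le C\,\frac{md\log m}n.$$

*Proof.* Under (11) with $s=2d+1$, both $\Sigma$ and $\widehat\Sigma$ belong to $\mathcal K$. Hence
$$-3\delta\Sigma_{JJ}\preceq(\widehat\Sigma-\Sigma)_{JJ}\preceq3\delta\Sigma_{JJ}\quad\text{for }|J|\le2d+1.$$
The joint support of $t_j$ and $\widetilde t_j$ is such a set $J$. Lemma 4.1 gives $\|t_j-\widetilde t_j\|_\Sigma\le C\delta$ and $\|t_j+\widetilde t_j\|_\Sigma\le C$. Each term of (13) is therefore at most $C\delta^2$. □

### 4.3. Correcting the Equi-Angular Method

The preceding estimator examines $m^{O(d)}$ subsets. If the eigenvalues of the correlation matrix are bounded below, convex problems of polynomial size suffice. No upper bound on the eigenvalues is needed.

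Let $w_k=S_{kk}^{1/2}$. The equi-angular rule of [5] with parameter $\eta$ has the optimality conditions of
$$\text{minimize}\quad\|e_j-\phi\|_S+\frac{\eta}{2n}\sum_{k<j}w_k|\phi_k|.\tag{14}$$
This is the square-root or scaled lasso of Belloni et al. [3] and Sun and Zhang [18]. In this subsection the pilot consists of a solution $\widetilde\phi_j$ of (14) and $\widetilde\sigma_j=\|e_j-\widetilde\phi_j\|_S$. Take $\lambda=C_2\sqrt{\log m/n}$, with $C_2$ a large absolute constant, and $\eta=16n\lambda$.

**Proposition 4.1.** *Suppose that $\Sigma\in\mathcal C(m,d)$, that its correlation matrix has smallest eigenvalue at least $\kappa>0$, and that $n\ge C\kappa^{-2}d^2\log m$. Apply* (12) *to the equi-angular pilot with*
$$\mathcal K=\{X:|X_{jk}-S_{jk}|\le2\lambda w_jw_k,\ \ |\widetilde t_j'(X-S)e_k|\le4\lambda w_k\ \text{ for all }j,k\}.$$
*Then $\Delta_1+\Delta_2\le C\kappa^{-1}md\log m/n$ with probability at least $1-1/m$.*

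*Proof.* By scale equivariance, assume $\Sigma_{kk}=1$ for all $k$. By (G) and a union bound, with the stated probability $|a'(S-\Sigma)\bar a|\le\lambda$ for all $a,\bar a$ among the vectors $e_k$ and $t_j$. The assumptions make $d\lambda/\kappa$ small. In particular, $w_k$ and $\|t_j\|_S$ lie in $[0.94,1.05]$.

We first give the usual $L_1$ error argument for (14). Let $u=\sigma_jt_j$ and $v=\widetilde\phi_j-\phi_j$, and let $J$ be the support of $\phi_j$. Then $|v'Su|\le\lambda\sigma_j\|v\|_1$. Convexity of the seminorm $\|\cdot\|_S$ and optimality in (14) give
$$-2\lambda\|v\|_1\le\widetilde\sigma_j-\|u\|_S\le9\lambda\|v_J\|_1-7\lambda\|v_{J^c}\|_1.$$
Hence $\|v\|_1\le4\sqrt d\|v\|$. The optimality conditions also give $|v'S(u-v)|\le9\lambda\widetilde\sigma_j\|v\|_1$. Therefore
$$\Big(\frac\kappa{16d}-\lambda\Big)\|v\|_1^2\le\|v\|_S^2\le11\lambda\sigma_j\|v\|_1+81\lambda^2\|v\|_1^2.$$
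It follows that $\|v\|_1\le C\sigma_jd\lambda/\kappa$ and $|\widetilde\sigma_j/\sigma_j-1|\le C\lambda$. Since $\|t_j\|_1\le\sqrt{(d+1)/\kappa}$,
$$\zeta:=\max_j\|\widetilde t_j-t_j\|_1\le Cd\lambda/\kappa\le1.$$

Now $|\widetilde t_j'(\Sigma-S)e_k|\le2\lambda$, so $\Sigma\in\mathcal K$. The entries of $\widehat\Sigma-\Sigma$ are at most $4\lambda$ in absolute value, and those of $(\widehat\Sigma-\Sigma)\widetilde t_j$ are at most $7\lambda$. Each term of (13) is thus at most $14\lambda\zeta+4\lambda\zeta^2\le Cd\lambda^2/\kappa$. □

## 5. A Nearly Optimal Sequential Estimator

### 5.1. The Algorithm

A sequential estimator cannot revise earlier rows. It can, however, detect the sparse directions in which the fitted variance has become too large, and remove the bias of later regressions in those directions. We do this by adding a weighted sum of residuals, as in the debiasing of Zhang and Zhang [22] and the residual balancing of Athey et al. [1].

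Return to the best-subset pilot, and put $\rho^2=450m\delta^2/n$. Let $\widehat F_{<j}$ denote the first $j-1$ rows of $\widehat F$, with all $m$ columns. For $j=1,\ldots,m$, perform the following steps.

1. Find the $n\times m$ matrix $G_j$ of smallest Frobenius norm such that
$$\|v'(\widehat F_{<j}-\mathbf Y_{<j}'G_j)\|\le5\|v\|_S\quad\text{for all }2d\text{-sparse }v\in\mathbb R^{j-1}.\tag{15}$$
If no solution has norm at most $\rho$, declare a failure and use $G_j=0$.
2. Set
$$\widehat F_j=\widetilde\phi_j'\widehat F_{<j}+(\mathbf y_j-\mathbf Y_{<j}\widetilde\phi_j)'G_j+\widetilde\sigma_je_j'.\tag{16}$$

By minimality, columns $j,\ldots,m$ of $G_j$ vanish. Thus $\widehat F$ is lower triangular, and $\widehat\Sigma=\widehat F\widehat F'$ is sequential. Note that $G_j$ depends only on $\mathbf Y_{<j}$.

### 5.2. Analysis of the Algorithm

The first lemma shows that the accumulated bias can be balanced with small weights. We write $F_{<j}$ for the first $j-1$ rows of $F$.

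**Lemma 5.1.** *Let $B$ be any $m\times m$ matrix and $Q=F_{<j}B$. Suppose that $S_{JJ}\succeq\Sigma_{JJ}/2$ whenever $|J|\le2d(2\|B\|^2+1)$. Then there is a $G$ with $n\|G\|^2\le2\|B\|^2$ and*
$$\|v'(Q-\mathbf Y_{<j}'G)\|\le\|v\|_S\quad\text{for all }2d\text{-sparse }v\in\mathbb R^{j-1}.\tag{17}$$

*Proof.* For $J\subset\{1,\ldots,j-1\}$ of the permitted size, let $\mathbf Y_J$ be the corresponding columns of $\mathbf Y$. Let $Q_J$ and $F_J$ be the corresponding rows of $Q$ and $F$. Define $G(J)=\mathbf Y_J(\mathbf Y_J'\mathbf Y_J)^{-1}Q_J$, with $G(\emptyset)=0$. Since $F_J'\Sigma_{JJ}^{-1}F_J$ is an orthogonal projection,
$$n\|G(J)\|^2=\mathrm{tr}(Q_J'S_{JJ}^{-1}Q_J)\le2\|B\|^2.\tag{18}$$

Start with $J=\emptyset$. If $G(J)$ violates (17) at $v$, add the support of $v$ to obtain $J^+$. The matrix $G(J)$ is the projection of $G(J^+)$ onto the column space of $\mathbf Y_J$. Moreover,
$$\|(\mathbf Y_{<j}v)'\{G(J^+)-G(J)\}\|>\|v\|_S=\|\mathbf Y_{<j}v\|/\sqrt n.$$
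Thus $n\|G(J^+)\|^2>n\|G(J)\|^2+1$. Each enlargement adds at most $2d$ indices, so $\lfloor2\|B\|^2\rfloor+1$ enlargements would contradict (18). The process therefore stops at a matrix satisfying (17). □

The second lemma shows that the noise introduced by debiasing stays small in every sparse direction, so it needs no further correction. Let $\boldsymbol\varepsilon_j\in\mathbb R^n$ contain the innovations of variable $j$, and let $N$ have rows $N_j=\boldsymbol\varepsilon_j'G_j$.

**Lemma 5.2.** *If $\rho^2d\log m\le c$, then with probability at least $1-m^{-3}-(\sqrt2/e)^m$, we have $\|N\|^2\le4m\rho^2$ and $\|v'FN\|\le\|v\|_\Sigma$ for all $2d$-sparse $v$.*

*Proof.* Given $\mathbf Y_{<j}$, the row $N_j$ is centered normal, and its covariance has trace at most $\rho^2$. For a centered normal vector $g$ whose covariance has trace at most $s$, diagonalization gives
$$Ee^{\theta\|z+g\|^2}\le(1-2\theta s)^{-1/2}\exp\Big\{\frac{\theta\|z\|^2}{1-2\theta s}\Big\},\qquad0\le2\theta s<1.\tag{19}$$
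Taking $z=0$ and conditioning successively gives $E\exp\{\|N\|^2/(4\rho^2)\}\le2^{m/2}$. Markov's inequality proves the first assertion.

For a fixed unit vector $a$, apply (19) successively to the terms of $a'N=\sum_ja_jN_j$, starting with the last. Each step lowers $1/\theta$ by $2a_j^2\rho^2$, and the prefactors telescope. This gives $E\exp\{\|a'N\|^2/(4\rho^2)\}\le\sqrt2$. Hence
$$P(\|a'N\|>1/2)\le\sqrt2\,e^{-1/(16\rho^2)}.$$
The vectors $F'v$ with $v$ being $2d$-sparse lie in at most $m^{2d}$ fixed subspaces of dimension at most $2d$. The unit sphere of each has a $1/2$-net of size at most $5^{2d}$. A union bound over these nets proves the second assertion, since $\|F'v\|=\|v\|_\Sigma$. □

**Theorem 5.1.** *Suppose that $n\ge C\sqrt m\,d\log m$. For every $\Sigma\in\mathcal C(m,d)$, the sequential estimator defined by* (15) *and* (16) *satisfies, with probability at least $1-1/m$,*
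$$\Delta_1(\Sigma,\widehat\Sigma)\le C\Big(1+\frac mn\Big)\frac{md\log m}n.$$

*Proof.* The assumption makes $m\delta^4$ as small as we wish. Hence Lemma 5.2 applies. Also, for $s^*=2d(450m\delta^2+1)$,
$$\delta_{s^*}^2\le\delta^2(450m\delta^2+1)\le1/4.$$
With probability at least $1-1/m$, the conclusions of Lemma 5.2 hold together with (11) for $s=2d+1$ and $s=s^*$. Work on this event.

Substituting (16) into (3) gives $M=\Lambda+B+N$, where
$$\Lambda=\mathrm{diag}(\widetilde\sigma_j/\sigma_j),\qquad B_j=\sigma_j^{-1}(\widetilde\phi_j-\phi_j)'(\widehat F_{<j}-\mathbf Y_{<j}'G_j).$$
The matrices $B$ and $N$ are strictly lower triangular. If step $j$ does not fail, then (15) and Lemma 4.1 give $\|B_j\|\le15\delta$.

We show by induction that no step fails. Suppose that the steps before $j$ have succeeded. Let $B^{(j)}$ be $B$ with rows $j,\ldots,m$ replaced by zero, so that $\|B^{(j)}\|^2\le225m\delta^2$. Lemma 5.1, applied to $Q=F_{<j}B^{(j)}$, supplies a $G$ that satisfies (17) and $\|G\|\le\rho$. For every $2d$-sparse $v\in\mathbb R^{j-1}$,
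$$\|v'(\widehat F_{<j}-Q)\|=\|v'F(\Lambda+N)\|\le(\sqrt{1+\delta}+1)\|v\|_\Sigma\le4\|v\|_S.$$
Together with (17), this shows that $G$ satisfies (15). Thus step $j$ succeeds.

Finally, (2) and Lemma 4.1 give
$$\Delta_1\le Cm\delta^2+2\|B\|^2+2\|N\|^2\le Cm\delta^2+8m\rho^2\le Cm\delta^2(1+m/n).\qquad□$$

## 6. Discussion

For $d\ge2$ and $C\sqrt m\,d\log m\le n\le m/(C\log^2m)$, Theorems 3.1 and 5.1 place the best worst-case entropy loss of a sequential estimator between
$$c\,\frac{m^2d}{n^2\log^2m}\qquad\text{and}\qquad C\,\frac{m^2d\log m}{n^2}.$$
Compared with Theorem 4.1, working row by row costs a factor $m/n$, up to logarithms. Changing the regression method cannot remove this cost, and neither can tuning over a grid of $m$ values. Later variables reveal which combinations of early errors matter, and an estimator must be able to revise the early rows in response. When $n\ge m$, as in [5], and Theorem 5.1 applies, its bound has the same order as that of Theorem 4.1.

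The lower bound is a worst-case statement, and its construction uses innovation variances whose ratio is $m^2$. It makes no claim about well-conditioned classes or about the class in Proposition 4.1. It would be useful to know whether a gap persists in the latter. We have also not determined the exact logarithmic factors, or the sequential rate when $n$ is below $\sqrt m\,d\log m$. Finally, the estimators in Theorems 4.1 and 5.1 search over subsets, so their size is polynomial only for fixed $d$.

## References

[1] S. Athey, G. W. Imbens, and S. Wager (2018), Approximate Residual Balancing: Debiased Inference of Average Treatment Effects in High Dimensions, *Journal of the Royal Statistical Society*, Series B, 80, 597-623

[2] O. Banerjee, L. El Ghaoui, and A. d'Aspremont (2008), Model Selection Through Sparse Maximum Likelihood Estimation for Multivariate Gaussian or Binary Data, *Journal of Machine Learning Research*, 9, 485-516

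[3] A. Belloni, V. Chernozhukov, and L. Wang (2011), Square-Root Lasso: Pivotal Recovery of Sparse Signals via Conic Programming, *Biometrika*, 98, 791-806

[4] P. J. Bickel and E. Levina (2008), Regularized Estimation of Large Covariance Matrices, *Annals of Statistics*, 36, 199-227

[5] C. Chang and R. S. Tsay (2010), Estimation of Covariance Matrix via the Sparse Cholesky Factor with Lasso, *Journal of Statistical Planning and Inference*, 140, 3858-3873

[6] I. Csiszár (1975), I-Divergence Geometry of Probability Distributions and Minimization Problems, *Annals of Probability*, 3, 146-158

[7] K. R. Davidson and S. J. Szarek (2001), Local Operator Theory, Random Matrices and Banach Spaces, *Handbook of the Geometry of Banach Spaces*, 1, 317-366

[8] J. Z. Huang, N. Liu, M. Pourahmadi, and L. Liu (2006), Covariance Matrix Selection and Estimation via Penalised Normal Likelihood, *Biometrika*, 93, 85-98

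[9] W. James and C. Stein (1961), Estimation with Quadratic Loss, *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 361-379

[10] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi (2021), On the Power of Preconditioning in Sparse Linear Regression, arXiv:2106.09207

[11] K. Khare, S. Oh, S. Rahman, and B. Rajaratnam (2016), A Convex Framework for High-Dimensional Sparse Cholesky Based Covariance Estimation, arXiv:1610.02436

[12] C. Lam and J. Fan (2009), Sparsistency and Rates of Convergence in Large Covariance Matrix Estimation, *Annals of Statistics*, 37, 4254-4278

[13] M. Ledoux and M. Talagrand (1991), Probability in Banach Spaces, Springer

[14] E. Levina, A. Rothman, and J. Zhu (2008), Sparse Estimation of Large Covariance Matrices via a Nested Lasso Penalty, *Annals of Applied Statistics*, 2, 245-263

[15] M. Pourahmadi (1999), Joint Mean-Covariance Models with Applications to Longitudinal Data: Unconstrained Parameterisation, *Biometrika*, 86, 677-690

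[16] S. Ross and J. A. Bagnell (2010), Efficient Reductions for Imitation Learning, *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, 661-668

[17] M. Simchowitz, D. Pfrommer, and A. Jadbabaie (2025), The Pitfalls of Imitation Learning when Actions are Continuous, arXiv:2503.09722

[18] T. Sun and C.-H. Zhang (2012), Scaled Sparse Linear Regression, *Biometrika*, 99, 879-898

[19] G. Swamy, S. Choudhury, J. A. Bagnell, and Z. S. Wu (2021), Of Moments and Matching: A Game-Theoretic Framework for Closing the Imitation Gap, *Proceedings of the 38th International Conference on Machine Learning*

[20] J. A. Tropp (2012), User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics*, 12, 389-434

[21] N. Verzelen (2010), Adaptive Estimation of Covariance Matrices via Cholesky Decomposition, *Electronic Journal of Statistics*, 4, 1113-1150

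[22] C.-H. Zhang and S. S. Zhang (2014), Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models, *Journal of the Royal Statistical Society*, Series B, 76, 217-242
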